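# Adaptive estimation of log-linear spike encoding models with a prescribed Gaussian error and asymptotically optimal recovery from small shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive decoder should learn its encoding model with an error and a speed that can be specified before the experiment. For spikes, the existing calibration of the learning rate gives the error only approximately, requires bounds on the unknown firing rates, and gives no convergence time. Here we construct a filter for log-linear spike models, the *exchange cascade*, for which a zero-mean Gaussian error with any chosen covariance is exactly invariant. This holds for every true parameter, learning rate and bounded training trajectory, including trajectories controlled by the filter's output spikes. From any initial guess, under persistent excitation and below an explicit learning rate, the moment generating function of the error approaches the prescribed one up to a factor exponentially close to one.

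We then show that exactness need not cost speed. Consider a deterministic trajectory whose average Fisher information has smallest eigenvalue $h>0$, and let the steady-state variance $V$ tend to zero. Any algorithm then needs time at least $(1-o(1))(1-\rho)^2/(Vh)$ to reduce its mean error to a fraction $\rho$ of every small parameter shift. Cascades designed without knowledge of the neuron or the trajectory come arbitrarily close to this limit. For a single stage with a sufficiently small learning rate, we also bound the convergence time from arbitrarily large errors in any bounded, persistently exciting closed loop. The invariance result extends to all canonical exponential-family models.

## Author summary

Choosing a learning rate usually means approximating the error of a given algorithm. We instead choose the error distribution and build an algorithm that preserves it. The algorithm is a chain of model neurons. Each raises its estimate when it receives a spike and lowers it when it fires one. At equilibrium their errors are independent Gaussians whose variances equal their learning rates. When high accuracy is required, a long enough chain recovers from small changes in the recorded neuron almost as fast as any algorithm can.

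## Introduction

Brain-machine interfaces (BMIs) learn the relation between spikes and behavior while they operate, often with an adaptive point process filter (PPF) [1–3]. Hsieh and Shanechi [4] posed the associated design problem: meet a bound on the steady-state parameter error, and converge as quickly as that bound permits. Using averaging approximations, they derived formulas for both quantities for the adaptive Kalman filter (KF). For spikes they obtained an error formula, which depends on the unknown firing rates, but no convergence time. Their optimization also ranges only over the learning rate of one fixed filter. Two questions therefore remain. Can the error be specified without knowing the neuron? And what is the best speed among all algorithms?

General theory answers the first question only approximately. Stochastic gradient methods with a constant step typically have a bias proportional to the step [5]. Recent bounds place their rescaled steady-state error within roughly the square root of the step of a Gaussian [6, 7]. Far from equilibrium, the PPF can overshoot by exponentially large factors [8].

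The closest exact results concern other models. Estimators with a known invariant distribution were developed in psychometrics for logistic responses, as *trackers* [9] and as the Urnings rating system [10]. Urnings compares observed outcomes with simulated ones, and we use that idea too. Up-and-down designs are an older scalar example with an explicit stationary law [11]. Liu, Sah and Sawhney [12] keep a known Gaussian invariant while taking integer steps along arbitrary vectors. In our problem the center of the Gaussian is unknown, and the inputs are arbitrary regression vectors.

Here we first give an update that preserves a prescribed Gaussian error in every canonical exponential family, and we characterize all such updates. For spikes, the update emits a surrogate spike train that is distributed like the real one and is independent of the current estimate. Updates can therefore be placed in series. We prove global convergence of this cascade under persistent excitation, up to an explicit lattice correction. We then show that, for deterministic trajectories, small variances and small shifts, it approaches the optimal trade-off between error and convergence time.

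## Methods

We introduce the update, build the filter for spikes, and then treat the steady-state error and the convergence time. Proofs are in Appendices A–F. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm.

### The exchange update for exponential-family signals

Let an observation $y$ have density $\exp(\phi^{*\prime}g(y)-A(\phi^*))$ with respect to a measure $\nu$. The unknown $\phi^*$ ranges over an open subset of $\mathbb R^n$. Both $g$ and $\nu$ may depend on the current brain state. This covers Poisson counts, logistic spike models, Gaussian field potential features with known noise variance, and independent combinations of these.

Fix a positive definite matrix $\Sigma$. Given an estimate $\phi$ and a new observation $y$, the *exchange update* computes

$$z=\phi+\Sigma g(y),\qquad \tilde y\sim \frac{1}{c(z)}\,e^{z'g(\tilde y)-\frac12 g(\tilde y)'\Sigma g(\tilde y)}\,\nu(d\tilde y),\qquad \phi^+=z-\Sigma g(\tilde y),\tag{1}$$

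where $c(z)$ is the normalizing constant. For a logistic spike model with input $x$, it draws a binary $\tilde y$ with log-odds $x'\phi+(y-\frac12)x'\Sigma x$ and sets $\phi^+=\phi+\Sigma x(y-\tilde y)$.

Consider any possibly randomized update $(\phi,y)\mapsto\phi^+$ that does not use $\phi^*$. Call it *exact* if, for every $\phi^*$, it gives $\phi^+\sim\mathcal N(\phi^*,\Sigma)$ whenever $\phi\sim\mathcal N(\phi^*,\Sigma)$ is independent of $y$.

**Theorem 1.** *Let $\phi\sim\mathcal N(\phi^*,\Sigma)$ be independent of $y$.*

*(a) The update (1) is exact. Moreover, $\tilde y$ has the law of $y$ and is independent of $\phi^+$.*

*(b) An update is exact if and only if $\phi^+$ and $\phi$ have the same conditional law given $z$.*

*(c) If $y$ is integer-valued and $g(y)=xy$ with $x\ne0$, every deterministic exact update has $\phi^+=\phi$ almost surely.*

Thus, for spike counts, an exact update of this form must be randomized in order to learn.

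### The exchange cascade for spikes

**Encoding model.** We now work in continuous time. The recorded spike train $N^0$ has conditional intensity

$$\lambda_t=\exp(x_t'\phi^*),\qquad \|x_t\|\le X.\tag{2}$$

The input $x_t\in\mathbb R^n$ is known. In a motor BMI it consists of a constant and the intended velocity.

**The filter.** Choose learning rates $s_1,\dots,s_k>0$ and weights $c_1,\dots,c_k\ge0$ with sum one. Stage $j$ holds an estimate $\phi^j_t$ and generates a spike train $N^j$ with intensity $\lambda^j_t$, where

$$\lambda^j_t=\exp\!\Big(x_t'\phi^j_{t-}-\tfrac12s_j\|x_t\|^2\Big),\qquad d\phi^j_t=s_jx_t\,\big(dN^{j-1}_t-dN^j_t\big).\tag{3}$$

All trains are constructed by thinning independent Poisson random measures. Given an initial guess $m$, the stages start independently at $\phi^j_0\sim\mathcal N(m,s_jI)$. The reported estimate and its design variance are

$$\hat\phi_t=\sum_jc_j\phi^j_t,\qquad V=\sum_jc_j^2s_j.\tag{4}$$

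The filter stores $kn$ numbers. A linear change of coordinates replaces $VI$ by any positive definite covariance.

**Inputs.** We distinguish three increasingly general cases.

- *Deterministic* inputs are any measurable function of time.
- *Output-driven* inputs may depend on the past of the output train $N^k$ and on independent external randomness.
- *Fully closed-loop* inputs may be any predictable process. They may depend on the estimate and on the recorded spikes.

### The steady-state error

**Theorem 2.** *Let the inputs be output-driven and let $m=\phi^*$. For all learning rates and every $t$, the stages are independent with $\phi^j_t\sim\mathcal N(\phi^*,s_jI)$. In particular,*

$$\hat\phi_t-\phi^*\sim\mathcal N(0,VI).\tag{5}$$

*The stages at time $t$ are independent of the output record up to $t$ and of the external randomness. Relative to that record and randomness, $N^k$ has the true intensity (2).*

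This is an analogue of Burke's theorem for queues [13]. With one constant input and equal rates, (3) is a zero-range process with exponential rates, whose product invariant measures are known [14].

We next remove the assumption $m=\phi^*$. A small correction is necessary, because a constant input coordinate conserves the fractional part of the corresponding coordinate of $\phi^j/s_j$. Define

$$\alpha=X\max_j\sqrt{s_j},\qquad \eta=2\sum_{i\ge1}e^{-2\pi^2i^2/\alpha^2},\qquad \varepsilon=kn\log\frac{1+\eta}{1-\eta}.\tag{6}$$

The last definition requires $\eta<1$, which holds whenever $\alpha\le4$.

**Theorem 3.** *Let the inputs be output-driven, let $m$ be arbitrary, and put $D^2=\|m-\phi^*\|^2\sum_js_j^{-1}$.*

*(a) For all $t$ and all $b\in\mathbb R^n$,*
$$\log\mathbb E\,e^{b'(\hat\phi_t-\phi^*)}\le D\sqrt V\|b\|+\tfrac12V\|b\|^2.$$

*(b) Suppose $\eta<1$. Suppose also that, for some $T,h_0>0$, every possible input path satisfies $\int_t^{t+T}x_ux_u'\,du\succeq Th_0I$ for all $t$. Then, for every $b$,*

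$$\limsup_{t\to\infty}\Big|\log\mathbb E\,e^{b'(\hat\phi_t-\phi^*)}-\tfrac12V\|b\|^2\Big|\le\varepsilon.\tag{7}$$

*The limiting bias is therefore at most $\sqrt{2\varepsilon V}$. If $\varepsilon\le1/4$, the limiting error covariance has norm at most $(1+3\sqrt\varepsilon)V$.*

*(c) If the inputs in (b) are deterministic and periodic, then for every Borel set $S$, all limit points of $\mathbb P(\hat\phi_t-\phi^*\in S)$ are within a factor $e^{\pm\varepsilon}$ of the $\mathcal N(0,VI)$ probability of $S$.*

### The convergence time

**An analytical function for the transient.** Suppose the filter is in equilibrium with a neuron of parameter $m$, and at time zero the parameter shifts to $\phi^*=m+\delta$. By Theorem 2, this is the same as starting from the guess $m$.

Let the inputs be deterministic, and assume that

$$\frac1t\int_0^te^{x_u'm}x_ux_u'\,du\longrightarrow M\succ0.\tag{8}$$

Let $h$ be the smallest eigenvalue of $M$, and put $R_t=\int_0^t(e^{x_u'm}x_ux_u'-M)\,du$. Then $R_t=o(t)$, and $R_t$ is bounded for periodic inputs.

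Write $s_j=V\sigma_j$, so that $\sum_jc_j^2\sigma_j=1$. We call $(\sigma_j,c_j)_{j\le k}$ the *design*. With independent unit exponential variables $\xi_i$, define

$$G(\tau)=\sum_jc_j\,\mathbb P\big(\xi_1/\sigma_1+\dots+\xi_j/\sigma_j>\tau\big).\tag{9}$$

We apply $G$ to a positive semidefinite matrix through its eigenvalues.

**Theorem 4.** *Assume deterministic inputs satisfying (8). There is a constant $K$, depending only on $X,m,M$ and the design, such that for all $V\le1$, $\|\delta\|\le1$ and $t\ge0$,*

$$\big\|\mathbb E\hat\phi_t-\phi^*+G(VtM)\delta\big\|\le K\|\delta\|\Big(\sqrt V+\|\delta\|+V\sup_{u\le t}\|R_u\|\Big).\tag{10}$$

To leading order, the mean error therefore falls to a fraction $\rho$ of the shift, in every direction, by the time

$$C=\frac{G^{-1}(\rho)}{Vh}.\tag{11}$$

**The best speed among all algorithms.** Let $\hat\phi_C$ now be any function of the spikes recorded up to time $C$ and of independent randomness. It may use unlimited memory, data from before the shift, and knowledge of $m$. It may not use $\delta$.

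Following the two criteria of [4], say that the algorithm *meets the specification* $(V,C,\rho)$ if $\operatorname{Cov}(\hat\phi_C)\preceq VI$ when $\delta=0$ and, for some $\delta_0>0$,

$$\|\mathbb E\hat\phi_C-\phi^*\|\le\rho\|\delta\|\quad\text{whenever }\|\delta\|\le\delta_0.\tag{12}$$

**Theorem 5.** *Fix $\rho\in(0,1)$, and consider deterministic inputs satisfying (8).*

*(a) Every algorithm that meets $(V,C,\rho)$ satisfies*
$$V\,\lambda_{\min}\Big(\int_0^Ce^{x_t'm}x_tx_t'\,dt\Big)\ge(1-\rho)^2.$$
*Hence $C\ge(1-o(1))(1-\rho)^2/(Vh)$ as $V\to0$.*

*(b) For every $\iota>0$ there is a design, depending only on $\rho$ and $\iota$, with the following property. For every dimension, every $m$ and every such input, there are $V_0,\delta_0>0$ such that, for all $V\le V_0$, the cascade meets the specification with this $\delta_0$ and*

$$C=(1+\iota)\frac{(1-\rho)^2}{Vh}.\tag{13}$$

*For periodic inputs, (12) also holds at all later times.*

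Part (a) is a standard information inequality [15]. The main point is (b): the limit is approached by a filter that has the exact error law (5) and is told nothing about the neuron.

**Large errors and unrestricted feedback.** A single stage also has guarantees for fully closed-loop inputs, including bounded spike-history covariates.

**Theorem 6.** *Let $k=1$, $s=s_1$ and $e_t=\hat\phi_t-\phi^*$. Let the inputs be fully closed-loop, with $\lambda_t\le\bar\lambda$.*

*(a) For every $s$ and $t$,*

$$\mathbb E\int_0^t(\lambda^1_u-\lambda_u)\log\frac{\lambda^1_u}{\lambda_u}\,du=s\,\mathbb E\int_0^t\lambda_u\|x_u\|^2du+\frac{\mathbb E\|e_0\|^2-\mathbb E\|e_t\|^2}{2s}.\tag{14}$$

*(b) Suppose that, for some $T,h>0$, almost surely $\int_{iT}^{(i+1)T}\lambda_ux_ux_u'\,du\succeq ThI$ for all integers $i\ge0$. Fix $r_*>0$ and put*
$$L=X^2\bar\lambda\Big(2T+\frac{1+Xr_*(6\bar\lambda T+2)}{hr_*^2}\Big).$$
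*Let $\tau$ be the first time that $\|e_t\|\le r_*$. If $sL<1$, then for any initial error of norm $r_0>r_*$,*

$$\mathbb E[\tau\mid e_0]\le\frac{\log(r_0/r_*)+Xr_0+\frac12}{sh(1-sL)}.\tag{15}$$

## Results

The numbers in this section are evaluations of the formulas above. They are not simulation results.

### The error is calibrated without knowledge of the neuron

For a desired variance $V$, take $k$ equal weights and set every learning rate to $kV$. No firing rate or trajectory average enters this choice.

The correction in Theorem 3 is negligible at useful accuracies. If $\alpha\le1$, then $\varepsilon\le1.1\times10^{-8}kn$. If $\alpha\le1/2$, then $\varepsilon\le2.1\times10^{-34}kn$. Here $\alpha$ bounds the equilibrium standard deviation of one stage's predicted log-rate, so $\alpha=1$ already describes a very noisy stage.

### Five stages improve on the calibrated Kalman filter

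In Eqs (7) and (8) of [4], the worst direction has variance asymptotic to $\sqrt{s/(4h)}$ and decay rate asymptotic to $\sqrt{sh}$, with time measured in bins. Those formulas give $CVh\to\frac12\log(1/\rho)$. For $k$ equal stages, (9) becomes $G(\tau)=\mathbb E(k-P)_+/k$, where $P$ is Poisson with mean $k\tau$. At $\rho=0.05$ and equal Fisher information, the comparison is as follows.

| Algorithm | Limiting $CVh$ |
|---|---|
| One stage | 3.00 |
| Two equal stages | 2.06 |
| Calibrated KF for Gaussian signals [4] | 1.50 |
| Five equal stages | 1.45 |
| Many equal stages | 0.95 |
| Infimum over cascades, and over all algorithms | 0.9025 |

The KF exceeds the optimum by the factor $\log(1/\rho)/(2(1-\rho)^2)$, which is unbounded as $\rho\to0$.

### A convergence deadline determines the learning rate

For a deadline $C$, Eq (11) gives the leading-order choice $s_j=\sigma_jG^{-1}(\rho)/(Ch)$. This supplies, for spikes, the second calibration objective of [4].

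For one stage, Theorem 6 also gives a finite guarantee. Let $H$ be the numerator in (15). If $hC\ge4LH$, then
$$s=\frac{1-\sqrt{1-4LH/(hC)}}{2L}$$
ensures $\mathbb E[\tau\mid e_0]\le C$.

## Discussion

The cascade separates the two parts of the calibration problem. Its learning rates fix the error distribution, whatever the neuron. Its design fixes how old information is forgotten. A long chain behaves like a delay line, as linear cascades do [16]. The estimate then weights recent data almost uniformly, like a classical sliding-window estimator [17]. The window length adjusts automatically to the information available in each direction.

Theorem 2 also suggests a way to retain exactness in a closed loop. The decoder can be fed $N^k$ in place of the recorded spikes. At equilibrium, this leaves the joint law of the decoder's spikes and the inputs unchanged.

The results have several limits. They assume a correctly specified model and known inputs. The exact Gaussian law is not claimed when inputs depend directly on the estimate or on recorded spike history; only Theorem 6 covers that case, and its constants are conservative. The optimality in Theorem 5 is local and concerns the mean error, as in the criterion of [4]. If only shifts much larger than $\sqrt V$ matter, change detection [18] can respond faster. Performance on recorded data remains to be tested.

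## Supporting information

### Appendix A. Proof of Theorem 1

The constant $c(z)$ is finite, because $e^{z'g-g'\Sigma g/2}$ is bounded by a multiple of $e^{\phi^{*\prime}g}$. Let $\gamma_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. The joint density of $(z,y)$ is

$$\gamma_\Sigma(z-\Sigma g(y)-\phi^*)\,e^{\phi^{*\prime}g(y)-A(\phi^*)}=\gamma_\Sigma(z-\phi^*)e^{-A(\phi^*)}\cdot e^{z'g(y)-\frac12g(y)'\Sigma g(y)}.$$

Thus (1) resamples $y$ from its conditional law given $z$, which does not involve $\phi^*$. It follows that $(\phi^+,\tilde y)$ has the law of $(\phi,y)$. This proves (a).

The marginal laws of $z$ form an exponential family whose natural parameter $\Sigma^{-1}\phi^*$ ranges over an open set. Such a family is complete: a function with zero mean for all parameters vanishes almost everywhere. For any update and Borel set $S$, the function
$$\mathbb P(\phi^+\in S\mid z)-\mathbb P(\phi\in S\mid z)$$
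does not depend on $\phi^*$. Exactness says that its mean is always zero. Completeness proves (b).

For (c), the conditional masses of $y$ are proportional to $\nu(\{y\})e^{yz'x-y^2x'\Sigma x/2}$. The positive masses are pairwise distinct for $z$ outside countably many hyperplanes. By (b), a deterministic exact update preserves this discrete law. Its largest atom must map to itself, and no other atom can map there. Induction over the atoms shows that the map is the identity. ∎

### Appendix B. Proof of Theorem 2

**No explosion.** This step holds for fully closed-loop inputs. Put $e^j=\phi^j-\phi^*$ and
$$u^j=x'e^j-\tfrac12s_j\|x\|^2=\log(\lambda^j/\lambda).$$
A spike of $N^j$ changes $\|e^j\|^2$ by $-2s_ju^j$. Therefore $\|e^j\|$ can increase only at spikes of $N^{j-1}$, or at spikes of $N^j$ with $u^j<0$. The latter have intensity at most $e^{X\|\phi^*\|}$, and each increase is at most $s_jX$.

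If $N^{j-1}$ has finitely many spikes in a bounded interval, then $e^j$ and $\lambda^j$ are bounded there, so $N^j$ also has finitely many. Induction on $j$ rules out explosion.

**A balance identity.** Let $z=(\phi^1,\dots,\phi^k)$, and let $\pi(z)=\prod_j\pi_j(\phi^j)$, where $\pi_j$ is the $\mathcal N(\phi^*,s_jI)$ density. A spike of $N^j$ adds a vector $d_j$ to $z$. This vector has $-s_jx$ in block $j$ if $j\ge1$, and $s_{j+1}x$ in block $j+1$ if $j<k$.

Expanding the square gives $\pi_j(\phi)\lambda^j(\phi)=\lambda\,\pi_j(\phi-s_jx)$. With the convention $\lambda^0=\lambda^{k+1}=\lambda$, this implies

$$(\lambda^j\pi)(z-d_j)=(\lambda^{j+1}\pi)(z),\qquad 0\le j\le k.\tag{16}$$

**The joint law.** Condition on the external randomness. Let $p_t$ be the joint density of the state and the output spike times $t_1<t_2<\dots\le t$. These times determine the inputs. Between output spikes, the forward equation is

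$$\partial_tp_t(z)=\sum_{j=0}^{k-1}(\lambda^jp_t)(z-d_j)-\sum_{j=0}^k(\lambda^jp_t)(z).$$

At an output spike, $p_t(z)=(\lambda^kp_{t-})(z-d_k)$. Sorting paths by their number of events shows that $p_t$ is the minimal nonnegative solution: by variation of constants and induction, any other dominates each partial sum.

By (16), one nonnegative solution with initial value $\pi$ is

$$\bar p_t=\pi(z)\prod_i\lambda_{t_i}\,\exp\Big(-\int_0^t\lambda_u\,du\Big).$$

Hence $p_t\le\bar p_t$. The left side has total mass one by nonexplosion. So does the right side, which is $\pi$ times the likelihood of a point process with bounded intensity. The two are therefore equal, and this factorization gives every assertion. ∎

### Appendix C. Proof of Theorem 3

Let $W_t\in\mathbb R^{kn}$ have blocks $e^j_t/\sqrt{s_j}$, and let $\gamma$ denote the standard Gaussian law and its density. Write $\mathbb E_*$ for expectation when $m=\phi^*$. The actual path law has likelihood ratio
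$$f_0(W_0)=e^{\mu'W_0-D^2/2},\qquad \|\mu\|=D,$$
with respect to that reference law. Also, $b'(\hat\phi_t-\phi^*)=\beta'W_t$ for a vector $\beta$ with $\|\beta\|^2=V\|b\|^2$.

**Part (a).** By Theorem 2, both $W_0$ and $W_t$ are standard Gaussian under the reference law. Hölder's inequality with exponent $p=1+\|\beta\|/D$ gives, for every $\beta$,

$$\log\mathbb E\,e^{\beta'W_t}\le\frac{p-1}2D^2+\frac p{2(p-1)}\|\beta\|^2=D\|\beta\|+\tfrac12\|\beta\|^2.\tag{17}$$

The cases $D=0$ and $\beta=0$ are immediate.

The remaining parts use two lemmas. The first is a form of the Gaussian smoothing bound for lattices [19].

**Lemma 1.** *Let $f\ge0$ be periodic under a full-rank lattice in $\mathbb R^{kn}$ with a basis of vectors of length at most $\alpha$. Then, for every $\beta$,*
$$e^{-\varepsilon}\int f\,d\gamma\le\int f(w)\,e^{\beta'w-\|\beta\|^2/2}\,d\gamma\le e^{\varepsilon}\int f\,d\gamma.$$

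*Proof.* For $0<a\le\alpha$, Poisson summation gives
$$\frac a{\sqrt{2\pi}}\sum_{i\in\mathbb Z}e^{-(c+ia)^2/2}=\sum_{i\in\mathbb Z}e^{-2\pi^2i^2/a^2}\cos\frac{2\pi ic}a\in[1-\eta,1+\eta].$$
In Gram–Schmidt coordinates, the lattice basis is triangular with diagonal entries at most $\alpha$. Sum over one basis coefficient at a time. This shows that $\Theta(w)=\sum_\ell\gamma(w+\ell)$, multiplied by the cell volume, lies between $(1-\eta)^{kn}$ and $(1+\eta)^{kn}$. The integrals being compared equal $\int f(w)\Theta(w-\beta)\,dw$ and $\int f(w)\Theta(w)\,dw$ over one cell. ∎

From now on, write $d_j(x)$ for the jump vectors in the $W$ coordinates. Let $\mathcal P$ be the weakly compact set of probability measures $\nu$ on $\{\|x\|\le X\}$ with $\int xx'\,d\nu\succeq h_0I$. Define

$$\Delta_r(f,\nu)=\sum_{j=0}^{k-1}\int\!\!\int_{\|w\|\le r}|f(w+d_j(x))-f(w)|^2\,dw\,\nu(dx).$$

**Lemma 2.** *Suppose nonnegative $f_i$ converge weakly to $f$ in $L^2(\gamma)$, that $\nu_i\to\nu$ in $\mathcal P$, and that $\Delta_r(f_i,\nu_i)\to0$ for every $r$. Then $f$ is invariant under all shifts $d_j(x)$ with $x\in\operatorname{supp}\nu$, and Lemma 1 applies to $f$.*

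*Proof.* Fix $j<k$ and a continuous, compactly supported $\chi$. The functions
$$Q_i(x)=\int[\chi(w-d_j(x))-\chi(w)]f_i(w)\,dw$$
are equicontinuous and converge pointwise. They therefore converge uniformly on $\{\|x\|\le X\}$ to the corresponding function $Q$ for $f$. Cauchy–Schwarz gives $\int|Q_i|\,d\nu_i\to0$, so $Q$ vanishes on $\operatorname{supp}\nu$. This proves invariance for $j<k$. The case $j=k$ follows from $\sum_{j=0}^kd_j=0$.

The sum $d_0(x)+\dots+d_{j-1}(x)$ equals $\sqrt{s_j}\,x$ in block $j$ and zero elsewhere. The support of $\nu$ contains a basis of $\mathbb R^n$. Hence $f$ has $kn$ linearly independent periods of length at most $\alpha$. ∎

**Part (b).** Let $Y_t$ consist of the output record and the external randomness. Define
$$F_t=f_t(W_t,Y_t)=\mathbb E_*[f_0(W_0)\mid W_t,Y_t].$$
The pair $(W_t,Y_t)$ is Markov, so conditioning on its whole future gives the same $F_t$. Thus $F_t$ is a reverse martingale bounded in $L^2$, and

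$$\mathbb E_*(F_{t+T}-F_t)^2\longrightarrow0.\tag{18}$$

Given $Y_t$, let $x_u$, for $t\le u\le t+T$, be the inputs that occur if there is no further output spike. Let $\nu_t\in\mathcal P$ be their time-averaged distribution. Let $f_t^+$ be $f_{t+T}$ evaluated on this silent extension of the record.

All intensities are bounded above and away from zero on bounded sets of states. Starting from $\|w\|\le r$, the probability of no event in the window therefore has a positive lower bound depending only on $r$ and the fixed model constants. So does the probability density of exactly one event, of a given type $j<k$, at time $u$. Under the reference law, $W_t\sim\gamma$ is independent of $Y_t$. Hence (18) implies

$$\mathbb E_*\int_{\|w\|\le r}|f_t^+(w)-f_t(w)|^2dw\to0,$$

$$\mathbb E_*\int\!\!\int_{\|w\|\le r}|f_t^+(w+d_j(x))-f_t(w)|^2dw\,\nu_t(dx)\to0.$$

Using the first limit with a larger radius gives $\mathbb E_*\Delta_r(f_t,\nu_t)\to0$ for every $r$.

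Fix $\beta$. Let $\Psi(f)$ be the distance from the middle expression in Lemma 1 to the interval between the outer two. This functional is weakly continuous and bounded by a multiple of $\|f\|_{L^2(\gamma)}$.

For any $B,a>0$, there are $r,a'>0$ such that $\Psi(f)\le a$ whenever $f\ge0$, $\|f\|_{L^2(\gamma)}\le B$, $\nu\in\mathcal P$ and $\Delta_r(f,\nu)\le a'$. Otherwise, counterexamples with $r=i$ and $a'=1/i$ would have a subsequence contradicting Lemma 2.

We also have $\mathbb E_*\|f_t\|_{L^2(\gamma)}^2=\mathbb E_*F_t^2\le e^{D^2}$. Consequently $\Psi(f_t)\to0$ in probability and in mean. Finally,
$$\mathbb E\,e^{\beta'W_t}=\mathbb E_*\int f_t\,e^{\beta'w}\,d\gamma,\qquad \mathbb E_*\int f_t\,d\gamma=1.$$
This proves (7).

By Jensen's inequality, any limit point $v$ of the bias satisfies $b'v\le\varepsilon+V\|b\|^2/2$. Taking $b=v/V$ gives the bias bound. For the covariance, let $\zeta$ be the error in a unit direction divided by $\sqrt V$. Apply $1+a^2\zeta^2/2\le\cosh(a\zeta)$ with $a^2=2\sqrt\varepsilon$. For $\varepsilon\le1/4$, this yields
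$$\limsup\mathbb E\zeta^2\le\frac{e^{\varepsilon+\sqrt\varepsilon}-1}{\sqrt\varepsilon}\le1+3\sqrt\varepsilon.$$

**Part (c).** Now $W_t$ is itself Markov, so we may omit $Y_t$ above. Take $T$ to be a period, adjusting $h_0$ if needed. Then $\nu_t=\nu$ is constant, and $f_t$ is the density of $W_t$ with respect to $\gamma$.

Let $f$ be a weak limit point of $f_t$, and put $U=\{f>e^\varepsilon\}$. By Lemma 2, $U$ is invariant, up to null sets, under every jump $d_j(x)$ with $x\in\operatorname{supp}\nu$. The state has a density, so the expected number of jumps into or out of $U$ is zero. Lemma 1, applied to the indicator of $U$, gives
$$\int_Uf\,d\gamma=\mathbb P(W_0\in U)\le e^\varepsilon\gamma(U).$$
Thus $\gamma(U)=0$. The same argument gives $f\ge e^{-\varepsilon}$. Weak compactness now proves (c). ∎

### Appendix D. Proof of Theorem 4

The constant $K$ may change from line to line. Put $y_j=\mathbb Ee^j_t$ and
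$$q_j=\mathbb E\big[e^{u^j_t}-1-x_t'e^j_t\big],\qquad y_0=0,\quad q_0=0.$$
The intensities are integrable by (17), so (3) gives

$$\dot y_j=V\sigma_j\lambda_tx_t\big[x_t'(y_{j-1}-y_j)+q_{j-1}-q_j\big].\tag{19}$$

Letting $\beta\to0$ in (17) shows that $\|\mathbb EW_t\|\le D$. Since $D$ is a fixed multiple of $\|\delta\|/\sqrt V$, we have $\|y_j\|\le K\|\delta\|$.

**The nonlinear remainder.** We claim that

$$|q_j|\le K\|\delta\|(\sqrt V+\|\delta\|).\tag{20}$$

Write $\zeta=x_t'e^j_t$ and $v=s_j\|x_t\|^2\le KV$. Under the reference law, $e^{\zeta-v/2}-1-\zeta$ has mean zero and variance $e^v-1-v$. If $D\le1$, Cauchy–Schwarz against $f_0-1$ gives
$$|q_j|\le\sqrt{e^{D^2}-1}\,\sqrt{e^v-1-v}\le K\|\delta\|\sqrt V.$$

If $D>1$, then $V\le K\|\delta\|^2$, and (17) gives $\mathbb Ee^{2|\zeta|/\|\delta\|}\le K$. Since
$$|e^{\zeta-v/2}-1-\zeta|\le\tfrac12(\zeta^2+v)e^{|\zeta|},$$
we obtain $|q_j|\le K\|\delta\|^2$. This proves (20).

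**Averaging.** Stack $y_1,\dots,y_k$ into $y$. Let $A$ be the lower bidiagonal matrix with $A_{jj}=-\sigma_j$ and $A_{j,j-1}=\sigma_j$. Because $\lambda_t=e^{x_t'm}(1+O(\|\delta\|))$, Eq (19) becomes
$$\dot y=V\big(A\otimes(M+\dot R_t)\big)y+Vw_t,\qquad \|w_t\|\le K\|\delta\|(\sqrt V+\|\delta\|).$$
In particular, $\|\dot y\|\le KV\|\delta\|$. The corrected variable $z=y-V(A\otimes R_t)y$ therefore satisfies
$$\dot z=V(A\otimes M)z+V\tilde w_t,\qquad \|\tilde w_t\|\le K\|\delta\|\big(\sqrt V+\|\delta\|+V\|R_t\|\big).$$

All eigenvalues of $A\otimes M$ are negative, so $\int_0^\infty\|e^{\tau A\otimes M}\|\,d\tau<\infty$. Variation of constants bounds $\|y(t)-e^{Vt\,A\otimes M}y(0)\|$ by the right side of (10).

Every block of $y(0)$ equals $-\delta$. The scalar equations $\dot a_j=\sigma_j(a_{j-1}-a_j)$, with $a_0=0$ and $a_j(0)=1$, are solved by the probabilities in (9). Diagonalizing $M$ and summing with weights $c_j$ completes the proof. ∎

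### Appendix E. Proof of Theorem 5

**Part (a).** Write $\mathbb E_\delta$ for expectation under the shift $\delta$. The likelihood ratio $\Lambda$ of the shifted to the unshifted data satisfies
$$\mathbb E_0\Lambda^2=\exp\int_0^Ce^{x_t'm}(e^{x_t'\delta}-1)^2dt.$$
Take $\delta=ab$ with $\|b\|=1$ and $a>0$ small. Condition (12) gives $\mathbb E_0\hat\phi_C=m$ and
$$(1-\rho)a\le b'(\mathbb E_\delta\hat\phi_C-m)=\mathbb E_0\big[(\Lambda-1)\,b'(\hat\phi_C-m)\big]\le\sqrt{V(\mathbb E_0\Lambda^2-1)}.$$
Divide by $a$, let $a\to0$, and minimize over $b$. The resulting inequality forces $C\to\infty$ as $V\to0$, so (8) gives the asymptotic form.

**Part (b).** Put $\tau_0=(1+\iota)(1-\rho)^2$. Choose $c$ with $1-\rho<c<\min(1,\sqrt{\tau_0})$. Then choose an integer $\ell$ with $1-c+1/(2\sqrt\ell)<\rho$. Use $\ell+1$ stages, with

$$c_j=\frac c\ell,\quad \sigma_j=\frac\ell{\tau_0}\quad(j\le\ell),\qquad c_{\ell+1}=1-c,\quad \sigma_{\ell+1}=\frac{1-c^2/\tau_0}{(1-c)^2}.$$

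Then $\sum_jc_j^2\sigma_j=1$, so Theorem 2 gives covariance exactly $VI$ when $\delta=0$. If $P$ is Poisson with mean $\ell$,

$$G(\tau_0)\le1-c+\frac c\ell\sum_{j=1}^\ell\mathbb P(P<j)=1-c+\frac c{2\ell}\,\mathbb E|P-\ell|\le1-c+\frac1{2\sqrt\ell}<\rho.$$

Since $G$ is nonnegative and decreasing, $\|G(VtM)\|\le G(\tau_0)$ for all $t\ge C=\tau_0/(Vh)$. By (8), $V\sup_{u\le C}\|R_u\|\to0$ as $V\to0$. For small enough $V_0$ and $\delta_0$, the right side of (10) at time $C$ is therefore at most $(\rho-G(\tau_0))\|\delta\|$. This proves (12). For periodic inputs $R_t$ is bounded, so the same estimate holds for all $t\ge C$. ∎

### Appendix F. Proof of Theorem 6

By the first step of Appendix B, $\sup_{v\le t}\|e_v\|$ is at most $\|e_0\|$ plus $sX$ times a count with intensity at most $2\bar\lambda$. It has all exponential moments, so the expectations below are finite.

Put $u=\log(\lambda^1/\lambda)$ and $\psi(u)=u(e^u-1)$. A recorded spike changes $\|e\|^2$ by $2s(u+s\|x\|^2)$, and an output spike changes it by $-2su$. The drift of $\|e\|^2$ is therefore

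$$2s\lambda\big(s\|x\|^2-\psi(u)\big).\tag{21}$$

Integrating proves (a).

For (b), condition on the history at the start of a window, which we label $[0,T]$. Write $r=\|e_0\|$ and $B=\bar\lambda T$. Let $J$ count both kinds of spike in the window, and put $\mathcal D=\mathbb E\int_0^T\lambda_t\psi(u_t)\,dt$. The inequality $e^u\le2+\psi(u)$ gives $\mathbb EJ\le3B+\mathcal D$.

The function $\omega(u)=u^2/(1+|u|)$ is convex and satisfies $\omega\le\psi$ and $|\omega'(u)|\le2|u|/(1+|u|)$. Also, $|u_t-x_t'e_0|\le sX^2(J+\frac12)$. Using the tangent to $\omega$ at $x_t'e_0$,
$$\psi(u_t)\ge\frac{(x_t'e_0)^2-sX^3r(2J+1)}{1+Xr}.$$
Multiply by $\lambda_t$, integrate, and apply the excitation condition and the bound on $\mathbb EJ$. This gives

$$(1+2sX^2B)\,\mathcal D\ge\frac{Thr^2-sX^3rB(6B+1)}{1+Xr}.\tag{22}$$

Define $F(r^2)=\log r+Xr$ for $r\ge r_*$, and extend $F$ to $[0,r_*^2]$ by its tangent line. Then $F$ is concave and $F\ge\log r_*-\frac12$. For $r\ge r_*$, concavity together with (21) and (22) gives

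$$\begin{aligned}\mathbb EF(\|e_T\|^2)-F(r^2)&\le\frac{1+Xr}{r^2}\big(s^2X^2B-s\mathcal D\big)\\&\le-sTh\Big(1-2sX^2B-\frac{sX^3\bar\lambda(6B+1)}{hr_*}-\frac{sX^2\bar\lambda(1+Xr_*)}{hr_*^2}\Big)\\&=-sTh(1-sL).\end{aligned}$$

Here we used $(1-b)/(1+a)\ge1-a-b$ for $a,b\ge0$.

Let $I$ be the first integer with $\|e_{IT}\|\le r_*$. Summing the last inequality up to $I\wedge i$ gives
$$sTh(1-sL)\,\mathbb E[I\wedge i\mid e_0]\le\log(r_0/r_*)+Xr_0+\tfrac12.$$
Letting $i\to\infty$ and using $\tau\le IT$ proves (15). ∎
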